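\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title{Time--Work Limits of Stochastic Distributed\\
Learning with Convex Local Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents that each hold $m$ smooth, possibly nonconvex losses whose local average is convex. This is the setting of the convex guarantees for local training ADMM with variance reduction. We determine, up to logarithmic factors, which pairs of parallel time $T$ and total work $W$ are achievable in it.
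For condition number $\kappa$, we prove that every randomized algorithm has $T^3W=\Omega(m^3\kappa^2)$ and $W=\Omega(\min\{(Nm)^{3/4},m\sqrt N\}\sqrt\kappa)$, even if the losses are quadratic and communication is free.
We then design an algorithm that attains the whole trade-off curve, using $\widetilde{\mathcal O}(D\sqrt\kappa)$ communication rounds on a graph of diameter $D$.
For ill-conditioned problems, it follows that local convexity brings no benefit when $N\le m$, and that no algorithm is optimal in both time and work when $m\ll N\ll m^4$. The same results hold for making the gradient small without strong convexity.
\end{abstract}

\section{Introduction}
Networks of phones, vehicles and sensors gather more data than can be moved to one place, and must fit a common model by exchanging messages with their neighbors. A learning algorithm for such a network should finish quickly, consume little computation overall, and communicate rarely. It is natural to ask whether these goals are compatible.

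Concretely, agent $i$ holds losses $f_{i,h}:\R^n\to\R$, one for each of its $m_i\le m$ data points, and the $N$ agents seek to minimize
\begin{equation}\label{eq:problem}
F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad
f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x).
\end{equation}
For this problem, Ren, Bastianello, Johansson and Parisini \cite{ren} proposed LT-ADMM and its variance-reduced version LT-ADMM-VR, which take $\tau$ local steps per communication round. They report a rate $\mathcal O(1/(K\tau))$ for the squared gradient norm after $K$ rounds.

Two features of \cite{ren} lead to the question studied here. First, its convex results assume convexity of each \emph{local cost} $f_i$. This is weaker than convexity of every loss and stronger than convexity of $F$, which are the two usual hypotheses for finite sums. It holds, for example, in shift-and-invert principal component analysis when the shift exceeds the top eigenvalue of every local covariance. Second, \cite{ren} compares algorithms by elapsed time, and suggests letting agents perform unequal amounts of computation. Once this is allowed, the parallel \emph{time} $T$ and the total \emph{work} $W$, both counted in loss evaluations, are different resources. We ask how small they can be made, jointly, by any algorithm.

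Let $\kappa$ denote the condition number or, without strong convexity, a constant multiple of the inverse relative accuracy. We establish the following.
\begin{itemize}
\item Every randomized algorithm obeys the trade-off $T^3W=\Omega(m^3\kappa^2)$, and needs work $\Omega(\min\{(Nm)^{3/4},m\sqrt N\}\sqrt\kappa)$. In the hard instances each loss is a smooth quadratic and each local cost is strongly convex. No span restriction is placed on the algorithm.
\item A new algorithm with one tunable parameter matches the lower bounds. For every algorithm, some value of this parameter is as good in time and in work simultaneously, up to logarithmic factors. On rings, grids and complete graphs its number of rounds is also nearly optimal.
\item The results allow the losses to be less smooth than the local costs by any factor. They also show that LT-ADMM-VR is polynomially far from optimal in time and in work, for every $\tau$ and all step-sizes.
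\end{itemize}

\begin{table*}[!t]
\centering
\caption{Strongly convex $F$, convex local costs and nonconvex smooth losses.}
\label{tab:comparison}
\begin{tabular}{lcccc}
\hline
Result & time $T$ & work $W$ & rounds $K$ & uses convex $f_i$\\
\hline
Katyusha X on the pooled losses \cite{katyushax} & -- & $(Nm)^{3/4}\sqrt\kappa$ & -- & no\\
PMGT-KatyushaX \cite{liulow} & $m^{3/4}\sqrt\kappa$ & $Nm^{3/4}\sqrt\kappa$ & $m^{1/4}\sqrt{\chi\kappa}$ & no\\
Mini-batch Katyusha on the $f_i$ \cite{katyusha} & $m\sqrt\kappa$ & $m\sqrt{N\kappa}$ & $D\sqrt\kappa$ & yes\\
\hline
Theorem~\ref{th:upper}$^\dagger$ & $\max\{1,m^{3/4}a^{-1/4}\}\sqrt\kappa$ & $aT$ & $D\sqrt\kappa$ & if $a<N$\\
Theorem~\ref{th:lower} (lower bound) & \multicolumn{2}{c}{no pair below the curve of the previous row} & $D_0\sqrt\kappa$ & --\\
\hline
\end{tabular}\\[3pt]
Constants, logarithms and terms independent of $\kappa$ are omitted. $\chi$ is the inverse spectral gap, and $D_0$ is defined in Section~\ref{sec:formulation}.\\
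$^\dagger$ for any $a$ between $\min\{N,\,N^{2/3}m^{1/3},\,m\sqrt N\}$ (up to a constant) and $N$
\end{table*}

\subsection{Comparison with the state of the art}
Table~\ref{tab:comparison} lists the closest upper bounds.

When every loss is convex, the optimal work is $\widetilde\Theta(Nm+\sqrt{Nm\kappa})$ \cite{woodworth,katyusha}, and accelerated decentralized methods are given in \cite{hendrikx,lilinfang}. Mini-batching reduces the number of iterations to $\widetilde{\mathcal O}(\sqrt\kappa)$ for large $\kappa$ without increasing the work \cite{katyusha}. For nonconvex $F$ we refer to \cite{luo}.

When only $F$ is convex, Katyusha X \cite{katyushax} has work $\widetilde{\mathcal O}(Nm+(Nm)^{3/4}\sqrt\kappa)$. Liu and Low \cite{liulow} decentralize it, and ask whether the dependence of their communication bound on $m$ can be reduced. Theorem~\ref{th:upper} removes this dependence for the smooth problem \eqref{eq:problem}. Local convexity can be exploited by running Katyusha on the $N$ functions $f_i$, but each iteration then waits for full local gradients. For $N>m$, Theorem~\ref{th:upper} obtains the same work in a time that is shorter by a factor $\min\{m^{1/3}N^{1/6},m\}$.

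The closest lower bound is that of Zhou and Gu \cite{zhougu}, who show that the exponent $3/4$ is optimal for span methods under \emph{mean-squared} smoothness. In that model, grouping the components of their instance gives the order of our work bound. Those components are not individually smooth with the required constant, and the grouping does not give the trade-off. Lower bounds under individual smoothness have recently been obtained for nonconvex and Polyak--\L ojasiewicz problems \cite{peng} and for minimax problems \cite{wu}. Like \cite{peng}, we spread a weak signal over all components. These works count total evaluations and do not impose convexity on groups of losses. Our bound on rounds adapts the argument of \cite{arjevani,scaman}, and is included to certify the communication cost of the algorithm.

The proofs use several known ideas. The instances are built on Nesterov's chain \cite{nesterov}, and we track the overlap of the queries with a vector hidden in Gaussian matrices, as in \cite{simchowitz}. The algorithm combines variance-reduced proximal steps \cite{khaled}, the momentum of \cite{katyusha}, and the reuse of one cohort of agents over many rounds \cite{yi}. Its analysis uses stability \cite{bousquet} in the manner of \cite{wang}. Its inner solver is an accelerated mini-batch SVRG method \cite{johnson,nitanda,lan}.

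\subsubsection*{Outline}
Section~\ref{sec:design} defines the model, the hard instances and the algorithm. Section~\ref{sec:analysis} states and discusses the bounds, and Section~\ref{sec:regimes} evaluates them for different network sizes. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean and the spectral norm, and $\proj_V$ for the orthogonal projection onto a subspace $V$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The minimizer of a strongly convex $F$ is $x^*$, and $F^*=\inf F$. The symbols $\mathcal O$, $\Omega$, $\Theta$ hide universal constants, and a tilde also hides logarithmic factors.

\section{Problem Formulation and Design}\label{sec:design}

\subsection{Problem formulation}\label{sec:formulation}

\begin{assumption}\label{as:graph}
The agents are the nodes of a connected undirected graph of diameter $D$.
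\end{assumption}

\begin{assumption}\label{as:costs}
Every $f_i$ is convex and $L$-smooth, and $F(0)-F^*\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:losses}
Every agent has $m_i\le m$ differentiable losses, each $\delta L$-smooth, where $\delta\in[1,\infty]$.
\end{assumption}

The assumptions stated in \cite{ren} correspond to $\delta=\infty$, while its variance bound uses $\delta=1$. The abstract, the introduction and both tables refer to $\delta=1$. We fix $0<\varepsilon\le1/400$ and treat two settings together.
\begin{itemize}
\item[(S)] $F$ is $\mu$-strongly convex with $\kappa:=L/\mu\ge4$. The goal is $\E F(\hat x)-F^*\le\varepsilon\Delta$. We set $\Lambda=\log(1/\varepsilon)$.
\item[(C)] No strong convexity is assumed. The goal is $\E\norm{\nabla F(\hat x)}^2\le\varepsilon L\Delta$. We set $\kappa:=16/\varepsilon$ and $\Lambda=1$.
\end{itemize}
Setting (C) is that of \cite[Corollary~2]{ren}.

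The agents know the graph and all constants, and share a random seed. An algorithm is a sequence of computation steps and communication rounds, in an order fixed by the seed. In a \emph{computation step}, each agent $i$ either idles or makes one query $(i,h,x)$, which returns $f_{i,h}(x)$ and $\nabla f_{i,h}(x)$. In a \emph{communication round}, each agent sends arbitrary messages to its neighbors. Each decision is a measurable function of what the agent knows. The output $\hat x$ may depend on the information of all agents, so network averages are allowed.

An algorithm has \emph{budget} $(T,W,K)$ if, whatever the answers, it uses at most $T$ computation steps, $W$ queries and $K$ rounds. It \emph{solves} the problem if it meets the goal on every instance in every dimension. In the cost model of \cite{ren}, its running time is $Tt_{\mathrm G}+Kt_{\mathrm C}$.

Finally, let $D_0$ be the maximum of $\dist(A_1,A_2)\sqrt{|A_1|/N}$ over disjoint nonempty sets of agents with $|A_1|=|A_2|$, with $D_0=0$ if $N=1$. Then $D_0\le D$, and $D_0=\Theta(D)$ for rings, paths, planar grids and complete graphs.

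\subsection{Design of the hard instances}\label{sec:instance}
Choose disjoint nonempty sets of agents $A_1,\dots,A_B$ of equal size, an amplitude $s\ge0$, and $0<\mu\le L/4$. Define
\begin{equation}\label{eq:Gamma}
w=\frac N{|A_1|},\quad
\Gamma=w\max\Big\{1,\frac{s}{\delta\sqrt B}\Big\},\quad
\ell=\frac L{13\Gamma},
\end{equation}
and let $q\in(0,1)$ solve $(1-q)^2/q=2\mu/\ell$.

For large integers $J$ and $d$, put $d_0=1$ and $d_j=Bd^j$ for $j\ge1$. The variable $x=(x_1,\dots,x_J)$ has \emph{levels} $x_j\in\R^{d_j}$, and each level has $B$ \emph{blocks} $x_{j,b}\in\R^{d^j}$. Draw independent $d^j\times d_{j-1}$ matrices $X_{j,b}$ and $G_{j,i,h}$ with independent $\mathcal N(0,1/d_j)$ entries. Every agent has $m$ losses. For $i\in A_b$ let
\[
Z_{j,i,h}=X_{j,b}+s\Big(G_{j,i,h}-\frac1m\sum_{h'=1}^mG_{j,i,h'}\Big)
\]
and
\begin{align}
&f_{i,h}(x)=\mu\norm x^2-\frac{2\mu w}{1-q}\ip{x_{1,b}}{Z_{1,i,h}}\label{eq:loss}\\
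&\ +\frac{w\ell}2\sum_{j=2}^J\Big(\norm{x_{j,b}}^2-2\ip{x_{j,b}}{Z_{j,i,h}x_{j-1}}+\frac{\norm{x_{j-1}}^2}B\Big).\nonumber
\end{align}
Any other agent has $f_{i,h}(x)=\mu\norm x^2$.

The matrices $G_{j,i,h}$ act as masks that cancel within each agent. Hence $f_i$ is given by \eqref{eq:loss} with $X_{j,b}$ in place of $Z_{j,i,h}$. If $X_j$ stacks $X_{j,1},\dots,X_{j,B}$, then
\begin{align}
F(x)={}&\mu\norm x^2-\frac{2\mu}{1-q}\ip{x_1}{X_1}\label{eq:F}\\
&+\frac\ell2\sum_{j=2}^J\big(\norm{x_j}^2-2\ip{x_j}{X_jx_{j-1}}+\norm{x_{j-1}}^2\big).\nonumber
\end{align}
The growing dimensions make each $\sqrt BX_{j,b}$ nearly an isometry. This keeps every $f_i$ convex although its diagonal terms carry no information on the matrices.

\subsection{Algorithm design}\label{sec:algorithm}
At any moment, the algorithm lets a random \emph{cohort} of $a\in\{1,\dots,N\}$ agents do the computing. Define
\begin{equation}\label{eq:nu}
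\begin{aligned}
\Gamma_a&=\max\{1,\sqrt{am}/\delta\},&\nu_a&=\min\{\Gamma_a,m^2,\kappa\},\\
T_a&=m\sqrt{\kappa/\nu_a},&W_a&=Nm+aT_a.
\end{aligned}
\end{equation}
The number $\nu_a$ is the condition number at which a cohort can halve its error in time $\mathcal O(m)$. We call $a$ \emph{admissible} if $a=N$ or $a^2\ge12N\nu_a$. Since $a^2/\nu_a$ is increasing, the admissible sizes form an interval $\{a_*,\dots,N\}$.

Consider setting (S), fix an admissible $a$, and write $\nu=\nu_a$ and $\lambda=L/\nu$. For an anchor point $c$ and a cohort $S$, let
\begin{align*}
\Phi_i(x)&=f_i(x)-f_i(c)-\ip{\nabla f_i(c)}{x-c},\\
F_S(x)&=F(c)+\ip{\nabla F(c)}{x-c}+\frac1a\sum_{i\in S}\Phi_i(x).
\end{align*}
Given a center $p$, the cohort approximately minimizes
\begin{equation}\label{eq:H}
H_S(x)=F_S(x)+\tfrac\lambda2\norm{x-p}^2,
\end{equation}
which is $\lambda$-strongly convex and $2L$-smooth.

It does so in \emph{epochs}. Put $\alpha'=1/(2\sqrt\nu)$, $I=\lceil12\sqrt\nu\rceil$ and $\beta=\lceil4I\delta^2\nu/a\rceil$. An epoch started at $z_0$ computes $\nabla H_S(z_0)$, sets $z_0'=z_0$, and performs for $t=0,\dots,I-1$
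\begin{equation}\label{eq:epoch}
\begin{aligned}
\phi_t&=(1-\alpha')z_t+\alpha'z_t',\qquad z_{t+1}=\phi_t-\frac{g_t}{4L},\\
z_{t+1}'&=z_t'+(z_{t+1}-\phi_t)/\alpha'.
\end{aligned}
\end{equation}
It returns the mean of $z_0,\dots,z_{I-1}$. If $\beta\ge m$, then $g_t=\nabla H_S(\phi_t)$. Otherwise each $i\in S$ draws a fresh multiset $\mathcal B_i$ of $\beta$ independent uniform indices, and
\begin{align*}
g_t={}&\nabla H_S(z_0)+\lambda(\phi_t-z_0)\\
&+\frac1{a\beta}\sum_{i\in S}\sum_{h\in\mathcal B_i}\big(\nabla f_{i,h}(\phi_t)-\nabla f_{i,h}(z_0)\big).
\end{align*}

Algorithm~\ref{alg:main} links successive cohorts by momentum, with
\[
\alpha=\tfrac12\sqrt{\nu/\kappa},\quad M=\lceil12/\alpha\rceil,\quad R=\lceil2\log_2(16\nu M)\rceil.
\]
If $a<N$ we set $\theta=6\nu/a$ and $P=\lceil1/\theta\rceil$. Admissibility gives $a\ge12\nu$, so $\theta\le1/2$. If $a=N$ we set $\theta=0$ and $P=\infty$. Each sum over agents is collected and broadcast along a breadth-first tree, in at most $2D$ rounds with one vector per message. All agents therefore hold the same iterates.

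\begin{algorithm}[!ht]
\caption{One stage of the cohort method}\label{alg:main}
\begin{algorithmic}[1]
\Require a point $y_0$ and an admissible size $a$
\State $v_0=c=y_0$; all agents compute $\nabla f_i(c)$
\For{$k=0,\dots,M-1$}
\If{$k$ is a positive multiple of $P$}
\State $c=$ mean of $y_{k-P},\dots,y_{k-1}$
\State all agents compute $\nabla f_i(c)$
\EndIf
\State $p=(1-\alpha-\theta)y_k+\theta c+\alpha v_k$
\State draw a uniform set $S$ of $a$ agents
\State $y_{k+1}=$ result of $R$ successive epochs on $H_S$ from $p$
\State $v_{k+1}=v_k+(y_{k+1}-p)/\alpha$
\EndFor
\State \Return mean of $y_0,\dots,y_{M-1}$
\end{algorithmic}
\end{algorithm}

The \emph{cohort method} runs $\lceil\log_2(1/\varepsilon)\rceil$ successive stages from the origin. In setting (C), it is applied after adding $\frac{\varepsilon L}{16}\norm x^2$ to every loss, with $2L$ in place of $L$ and target accuracy $\varepsilon^2/64$.

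\section{Complexity Analysis and Discussion}\label{sec:analysis}
Appendix~\ref{app:sketch} outlines the arguments, and the later appendices give them in full.

\subsection{Lower bounds}

\begin{theorem}[All algorithms]\label{th:lower}
There is a universal $c_0>0$ with the following property. Let an algorithm with budget $(T,W,K)$ solve the problem in setting (S) or (C), under Assumptions~\ref{as:graph}--\ref{as:losses}. Put $\Gamma_*=\max\{N,\sqrt{Nm}/\delta\}$. Then, for every $a\in\{1,\dots,N\}$,
\begin{align}
T+\frac Wa&\ge c_0\Big[m+\Big(1+\frac m{\sqrt{\Gamma_a}}\Big)\sqrt\kappa\,\Lambda\Big],\label{eq:lb-time}\\
W&\ge c_0Nm\Big[1+\sqrt{\kappa/\Gamma_*}\,\Lambda\Big],\label{eq:lb-work}\\
K+D&\ge c_0D_0\sqrt\kappa\,\Lambda.\label{eq:lb-rounds}
\end{align}
This remains true if the algorithm is only required to succeed on quadratic losses with strongly convex local costs.
\end{theorem}

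The first two bounds do not involve $K$, so they hold with free communication. The third holds with free computation.

\begin{corollary}[Time--work trade-off]\label{co:tradeoff}
If $\delta=1$, every algorithm that solves the problem has $T^3W=\Omega(m^3\kappa^2\Lambda^4)$.
\end{corollary}

\subsection{Matching upper bounds}

\begin{theorem}[Cohort method]\label{th:upper}
Let Assumptions~\ref{as:graph}--\ref{as:losses} hold, let $a$ be admissible, and put $\Lambda'=\log\kappa\cdot\log(1/\varepsilon)$. In both settings, the cohort method solves the problem with
\[
T=\mathcal O(T_a\Lambda'),\quad W=\mathcal O(W_a\Lambda'),\quad K=\mathcal O(D\sqrt\kappa\,\Lambda').
\]
\end{theorem}

\begin{corollary}[Complete frontier]\label{co:frontier}
If any algorithm solves the problem with budget $(T,W,K)$, then some admissible $a$ has $T_a=\mathcal O(T)$ and $W_a=\mathcal O(W)$. Thus, up to the factor $\mathcal O(\Lambda')$, the achievable pairs $(T,W)$ are exactly those that dominate $(T_a,W_a)$ for some $a_*\le a\le N$.
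\end{corollary}

\subsection{Discussion}

\subsubsection{Limits of local training}
In setting (C), \eqref{eq:lb-rounds} gives a worst-case squared gradient norm $\Omega(L\Delta D_0^2/(K+D)^2)$ after $K$ rounds, for any amount of local computation. A bound $\mathcal O(L\Delta/(K\tau))$ therefore cannot hold uniformly in $\tau$. This does not contradict \cite[Theorem~2]{ren}, whose leading term is $\Delta/(K\gamma\tau)$ with a step-size $\gamma$ that decreases in $\tau$.

\subsubsection{Cost of resetting the gradient table}
LT-ADMM-VR evaluates all local losses in every round. By \eqref{eq:lb-rounds}, for large $\kappa$ it needs time $\Omega(mD_0\sqrt\kappa)$ and work $\Omega(NmD_0\sqrt\kappa)$, however it is tuned. For $\delta=1$, these exceed the optimal time and work by factors $D_0\min\{(Nm)^{1/4},m\}$ and $D_0\max\{(Nm)^{1/4},\sqrt N\}$, up to logarithms.

\subsubsection{Uncoordinated computation}
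Let $\delta=1$. If all agents compute in every step, then $W=NT$, and \eqref{eq:lb-time} gives $W=\Omega((Nm)^{3/4}\sqrt\kappa)$. For $\kappa\ge N>m$, this exceeds the optimum by a factor $(N/m)^{1/4}$. Leaving agents idle is thus necessary for optimal work.

\subsubsection{Smoothness and data sizes}
For $\delta=\infty$ we have $T_a=m\sqrt\kappa$ for every $a$. Hence, if only the local costs are assumed smooth, no method is faster in the worst case than accelerated descent with full gradients. Also, Theorem~\ref{th:upper} depends on the data sizes only through their maximum. The ratio $\min_im_i/\max_im_i$, which restricts the step-size in \cite{ren}, does not enter.

\section{Results by Network Size}\label{sec:regimes}
Let $\delta=1$ and $\kappa\ge\max\{N,m\}$. Then \eqref{eq:nu} gives
\[
T_a=\max\{1,m^{3/4}a^{-1/4}\}\sqrt\kappa,
\]
and $a_*=\Theta(\min\{N,N^{2/3}m^{1/3},m\sqrt N\})$. Moreover, $W_a=\Theta(aT_a)$ for admissible $a$. Table~\ref{tab:regimes} lists the two ends of the frontier.

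\begin{table}[!ht]
\centering
\caption{Ends of the frontier, as pairs $(T,W)/\sqrt\kappa$.}
\label{tab:regimes}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{ccc}
\hline
Network size & least time & least work\\
\hline
$N\le m$ & $(m^{3/4}N^{-1/4},(Nm)^{3/4})$ & the same\\
$m\le N\le m^3$ & $(m^{3/4}N^{-1/4},(Nm)^{3/4})$ & $(m^{2/3}N^{-1/6},m\sqrt N)$\\
$m^3\le N\le m^4$ & $(1,m^3)$ & $(m^{2/3}N^{-1/6},m\sqrt N)$\\
$m^4\le N$ & $(1,m\sqrt N)$ & the same\\
\hline
\end{tabular}
\end{table}

For $N\le m$, the choice $a=N$ is optimal in both resources. Then $F_S=F$, and the analysis uses only the convexity of $F$. Local convexity thus brings no polynomial gain in this range.

For $m\ll N\ll m^4$, the two ends differ and are joined by the curve $T^3W=m^3\kappa^2$. Along it, accepting a slowdown by a factor $t$ saves a factor $t^3$ in work. At $N=m^3$, for instance, every time-optimal algorithm does $\widetilde\Omega(\sqrt m)$ times the optimal work.

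For $N\ge m^4$, the unavoidable work already pays for a cohort that is large enough, and the conflict disappears.

\section{Concluding Remarks}\label{sec:conclusion}
We characterized the time and work needed for distributed learning with convex local costs, and found a range of network sizes in which the two cannot be minimized together. Three limitations remain. The bounds differ by logarithmic factors. The round complexity is matched only on graphs with $D_0=\Theta(D)$. Finally, the dimension of the hard instances is exponential in the length of the chain, so faster methods may exist in moderate dimension.

\appendices

\section{Proof sketch of the main theorems}\label{app:sketch}

\subsection{Proof sketch of Theorem~\ref{th:lower}}
\paragraph*{Step 1 (Lemma~\ref{lem:instance})}
Level $j$ of the minimizer of \eqref{eq:F} is close to $q^{j-1}X_j\cdots X_1$. An accurate algorithm must therefore approximate long matrix products.

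\paragraph*{Step 2 (Lemmas~\ref{lem:overlap} and \ref{lem:error})}
Until many losses have been queried, the masks conceal a constant fraction of each new product. In one such phase, the algorithm advances by a bounded number of levels on average.

\paragraph*{Step 3}
Four choices of $(B,s)$ make a phase expensive in different resources. With $s^2=am$, a phase costs either $m/2$ steps or $am/2$ queries, which is the trade-off.

\subsection{Proof sketch of Theorem~\ref{th:upper}}
An epoch halves the error on $H_S$ in time $\mathcal O(m)$ (Lemma~\ref{lem:epoch}). The minimizer of $H_S$ depends on $S$, so $F_S$ underestimates $F$ there on average. Convexity of the local costs bounds this bias, and the weight $\theta$ on the anchor cancels it (Lemma~\ref{lem:cohort}). Each cohort thus acts as a proximal step of length $\nu/L$ on $F$.

\section{Preliminary Analysis}

\subsection{Adaptive Gaussian measurements}

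\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector. Take a bounded number of measurements $\ip{\varphi_t}\xi$, where each $\varphi_t$ is a function of the earlier outcomes, and let $\Pi$ project onto the span of the $\varphi_t$. Let $A$ be a fixed matrix with $AA^\top=\sigma^2\mathbf I$. If $V$ is a subspace of dimension at most $Q$ determined by the outcomes, then
\[
\E\norm{\proj_VA\xi}^2\le\E\tr(A\Pi A^\top)+Q\sigma^2.
\]
\end{lemma}
\begin{proof}
Given the outcomes, $\Pi\xi$ is known and $\xi-\Pi\xi\sim\mathcal N(0,\mathbf I-\Pi)$. This follows by induction, since a new measurement reveals at most one coordinate of the Gaussian residual, and that coordinate is independent of the rest. The conditional mean of $\norm{\proj_VA\xi}^2$ is therefore
\[
\norm{\proj_VA\Pi\xi}^2+\tr\big(\proj_VA(\mathbf I-\Pi)A^\top\big)\le\norm{A\Pi\xi}^2+Q\sigma^2.
\]
Taking expectations of the left side with $V$ the whole space gives $\tr(AA^\top)$. Hence $\E\norm{A\Pi\xi}^2=\E\tr(A\Pi A^\top)$.
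\end{proof}
The number of measurements may be chosen adaptively, because $\varphi_t=0$ is allowed.

\subsection{Properties of the hard instances}
Replacing each loss $f$ by $t^2f(\cdot/t)$ preserves curvature and multiplies $F(0)-F^*$ by $t^2$. We may therefore assume $\Delta=2\mu/(1-q^2)$. Define
\[
\psi_0=1,\qquad\psi_j=X_j\psi_{j-1},\qquad x^\circ_j=q^{j-1}\psi_j.
\]
The ratios $\norm{\psi_j}^2/\norm{\psi_{j-1}}^2$ are independent normalized chi-squared variables. Thus $\E\norm{\psi_j}^2=1$ and $\E\norm{\psi_j}^4\le3^j$. Below, $o(1)$ denotes a deterministic bound that vanishes when first $d\to\infty$ and then $J\to\infty$, with all other parameters fixed.

\begin{lemma}\label{lem:instance}
For each $J$ there is an event $\mathcal E$ whose probability tends to one as $d\to\infty$, and on which $\norm{x^*-x^\circ}\le o(1)$. For large $J$ and then large $d$, every instance in $\mathcal E$ satisfies Assumptions~\ref{as:costs} and \ref{as:losses} and has $\mu$-strongly convex local costs.
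\end{lemma}
\begin{proof}
For $p\ge r$, the singular values of a $p\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{davidson}. Our matrices have $r/p\le B/d$, and the entries of $Z_{j,i,h}$ are i.i.d.\ with variance at most $(1+s^2)/d_j$. Take $t=p^{1/4}$. For some $\eta_d\to0$, the event $\mathcal E$ on which
\[
\norm{BX_{j,b}^\top X_{j,b}-\mathbf I}\le\eta_d,\qquad
\norm{Z_{j,i,h}}\le\frac{1+s}{\sqrt B}+\eta_d
\]
for all indices then has probability tending to one. On $\mathcal E$ we also have $\norm{X_j^\top X_j-\mathbf I}\le\eta_d$.

\emph{Curvature.} In $f_i$, the $j$-th summand of \eqref{eq:loss} equals
\[
\norm{x_{j,b}-X_{j,b}x_{j-1}}^2+\ip{x_{j-1}}{(\mathbf I/B-X_{j,b}^\top X_{j,b})x_{j-1}}.
\]
Hence $\nabla^2f_i\succeq(2\mu-o(1))\mathbf I$. Bounding the diagonal and off-diagonal parts of the Hessian separately gives
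\begin{align*}
\norm{\nabla^2f_{i,h}}&\le2\mu+w\ell\big(2+2\max_j\norm{Z_{j,i,h}}\big)\\
&\le2\mu+w\ell\big(4+2s/\sqrt B\big)+o(1).
\end{align*}
By \eqref{eq:Gamma}, this is at most $(\frac12+\frac6{13})\delta L+o(1)$. In the same way, $\norm{\nabla^2f_i}\le(\frac12+\frac4{13})L+o(1)$.

\emph{Minimizer.} Up to an error that vanishes as $d\to\infty$, level $j$ of $\nabla F(x^\circ)$ equals $x_j^\circ$ times
\[
\begin{cases}
2\mu-\frac{2\mu}{1-q}+\ell(1-q)=0,&j=1,\\
2\mu+\ell(2-q-1/q)=0,&1<j<J,\\
2\mu+\ell(1-1/q),&j=J.
\end{cases}
\]
Since $\norm{x_J^\circ}\le o(1)$, we get $\norm{x^*-x^\circ}\le\norm{\nabla F(x^\circ)}/\mu\le o(1)$. Finally,
\[
F(0)-F^*=\frac\mu{1-q}\ip{x_1^*}{X_1}\le\frac\mu{1-q}+o(1),
\]
and $\mu/(1-q)<\Delta$.
\end{proof}

\section{Analysis of the lower bounds}

\subsection{Key bounds}
Let $\mathcal Q$ be a set of pairs $(i,h)$, and let $\mathcal Q_b$ consist of its pairs with $i\in A_b$. We say that $\mathcal Q$ \emph{hides} block $b$ if $|\mathcal Q_b|\le s^2/2$ and no agent occurs in more than $m/2$ pairs of $\mathcal Q_b$.

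Consider a centralized randomized procedure with access to all losses. A \emph{phase} has two parts, either of which may be empty:
\begin{enumerate}
\item an adaptive sequence of queries whose index pairs hide at least $B/2$ blocks;
\item a closing batch of arbitrary queries, all chosen before any of them is answered.
\end{enumerate}
The procedure decides when to close a phase from the answers received so far. Its output $\hat x$ counts as a point in the closing batch of its last phase. We assume that it uses at most $Q$ points in total, where $Q$ does not depend on the dimension. A run with fewer phases than stated is padded with empty ones.

For $j\ge1$, let $V_j(k)$ be the span of level $j$ of all points in the first $k$ phases. We give every point the level $x_0=1$, and set $V_0(0)=\{0\}$ and $V_0(k)=\R$ for $k\ge1$. Define
\[
\rho_j(k)=\E\norm{\proj_{V_j(k)}\psi_j}^2,
\]
where the expectation is over the matrices and the seed.

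\begin{lemma}\label{lem:overlap}
For $1\le j\le J$ and $k\ge1$,
\begin{equation}\label{eq:recursion}
\rho_j(k)\le\tfrac14\rho_{j-1}(k-1)+\tfrac34\rho_{j-1}(k)+2Q/d.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the seed and on the matrices of all levels other than $j$. This fixes $\psi:=\psi_{j-1}$. The entries of the level-$j$ matrices, multiplied by $\sqrt{d_j}$, form a standard Gaussian vector
\[
\xi\in\bigoplus_{b=1}^B\ \R^{\{0\}\cup(A_b\times\{1,\dots,m\})}\otimes\R^{d^j}\otimes\R^{d_{j-1}}.
\]
In the first factor, the basis vector $e_0$ labels $X_{j,b}$ and $e_{i,h}$ labels $G_{j,i,h}$. Thus $Z_{j,i,h}$ corresponds to
\[
\omega_{i,h}=e_0+s\Big(e_{i,h}-\frac1m\sum_{h'}e_{i,h'}\Big).
\]

The answer to a query $(i,h,x)$ with $i\in A_b$ depends on $\xi$ only through $Z_{j,i,h}x_{j-1}$ and $Z_{j,i,h}^\top x_{j,b}$. These are the measurements of $\xi$, in the $b$-th summand, along
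\begin{equation}\label{eq:measurements}
\omega_{i,h}\otimes\R^{d^j}\otimes x_{j-1}
\quad\text{and}\quad
\omega_{i,h}\otimes x_{j,b}\otimes\R^{d_{j-1}}.
\end{equation}
Take these measurements for all queries that precede the closing batch of phase $k$, and let $\Pi$ be the resulting projector. Their outcomes determine $V_j(k)$. We have $\psi_j=A\xi$ with $AA^\top=\norm\psi^2\mathbf I/d_j$, and
\begin{equation}\label{eq:trace}
\tr(A\Pi A^\top)=\frac1{d_j}\sum_{b=1}^B\sum_{y}\norm{\Pi(e_0\otimes y\otimes\psi)}^2.
\end{equation}
Here the tensor lies in the $b$-th summand, and $y$ runs over any orthonormal basis of $\R^{d^j}$. For each outcome and each $b$, choose a basis in which all but at most $Q$ vectors are orthogonal to every queried $x_{j,b}$. The exceptional vectors contribute at most $BQ\norm\psi^2/d_j$ to \eqref{eq:trace}.

Write $\psi=\psi'+\psi''+\psi'''$ as an orthogonal sum, where
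\[
\psi'=\proj_{V_{j-1}(k-1)}\psi,\qquad\psi'+\psi''=\proj_{V_{j-1}(k)}\psi.
\]
Let $\mathcal Q$ be the set of pairs in the adaptive part of phase $k$. If $\mathcal Q$ does not hide $b$, put $\zeta_b=0$. If $\mathcal Q_b$ is empty, put $\zeta_b=e_0$. Otherwise, let $u$ equal $+1$ on $\mathcal Q_b$, equal $-1$ on equally many other pairs of each agent, and vanish elsewhere. Put $\zeta_b=\frac12(e_0-u/s)$. The entries of $u$ sum to zero within each agent, and $\norm u^2=2|\mathcal Q_b|\le s^2$. Therefore, in all cases,
\[
\zeta_b\perp\omega_{i,h}\quad\text{for all }(i,h)\in\mathcal Q_b,
\]
and $\norm{e_0-\zeta_b}^2$ is at most $\frac12$ for hidden blocks and equals $1$ for the others.

For a non-exceptional $y$, consider the vector
\[
\zeta_b\otimes y\otimes\psi''+e_0\otimes y\otimes\psi'''.
\]
It is orthogonal to the second family in \eqref{eq:measurements}, because $y\perp x_{j,b}$. It is also orthogonal to the first family. Indeed, for a query of an earlier phase we have $x_{j-1}\perp\psi'',\psi'''$. For an adaptive query of phase $k$ we have $\omega_{i,h}\perp\zeta_b$ and $x_{j-1}\perp\psi'''$. So this vector lies in the kernel of $\Pi$, and subtracting it gives
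\[
\norm{\Pi(e_0\otimes y\otimes\psi)}^2\le\norm{\psi'}^2+\norm{e_0-\zeta_b}^2\norm{\psi''}^2.
\]
At least half of the blocks are hidden, so
\[
\tr(A\Pi A^\top)\le\norm{\psi'}^2+\tfrac34\norm{\psi''}^2+BQ\norm\psi^2/d_j.
\]
Apply Lemma~\ref{lem:gauss} and remove the conditioning. The claim follows from $\E\norm{\psi'}^2=\rho_{j-1}(k-1)$, $\E\norm{\psi''}^2=\rho_{j-1}(k)-\rho_{j-1}(k-1)$, $\E\norm\psi^2=1$ and $(B+1)/d_j\le2/d$.
\end{proof}

\begin{lemma}\label{lem:error}
For every procedure with at most $k$ phases, there is an instance \eqref{eq:loss} with $\mu$-strongly convex local costs that satisfies Assumptions~\ref{as:costs} and \ref{as:losses}, and on which
\begin{equation}\label{eq:error}
\mu\,\E\norm{\hat x-x^*}^2\ge\frac\Delta{10}\exp\Big(-41(k-1)\sqrt{\Gamma\mu/L}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $t_k$ be the time of the $k$-th success in independent trials with success probability $1/4$, and let $t_0=0$. The numbers $\Prob(t_k>j)$ satisfy \eqref{eq:recursion} with equality and without the last term. They agree with $\rho_j(k)$ when $j=0$ or $k=0$. By induction on $j$,
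\[
\rho_j(k)\le\Prob(t_k>j)+2jQ/d.
\]
Since $\hat x_j\in V_j(k)$, we have
\[
\norm{\hat x-x^\circ}^2\ge Y:=\sum_{j=1}^Jq^{2(j-1)}\norm{\psi_j-\proj_{V_j(k)}\psi_j}^2.
\]
The second moment of $Y$ is bounded uniformly in $d$. By the Cauchy--Schwarz inequality, the complement of $\mathcal E$ thus contributes $o(1)$ to $\E Y$. It follows that
\begin{align*}
\E[Y\mathbf 1_{\mathcal E}]&\ge\sum_{j\ge1}q^{2(j-1)}\Prob(t_k\le j)-o(1)\\
&=\frac{\E q^{2(t_k-1)}}{1-q^2}-o(1)\ge\frac{q^{8(k-1)}}{4(1-q^2)}-o(1).
\end{align*}
In the last step we restricted to the event $t_1=1$, which has probability $1/4$, and applied Jensen's inequality to $t_k-t_1$, which is independent of $t_1$ and has mean $4(k-1)$.

Hence some realization of the matrices in $\mathcal E$ satisfies the same bound in expectation over the seed alone. For large $J$ and $d$, Lemma~\ref{lem:instance} and Minkowski's inequality give
\[
\E\norm{\hat x-x^*}^2\ge\frac{q^{8(k-1)}}{5(1-q^2)}=\frac{\Delta}{10\mu}\,q^{8(k-1)}.
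\]
To conclude, note that $\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{26\Gamma\mu/L}$ and $8\sqrt{26}<41$.
\end{proof}

\subsection{Theorem~\ref{th:lower}}
Strong convexity gives $F(x)-F^*\ge\frac\mu2\norm{x-x^*}^2$ and $\norm{\nabla F(x)}\ge\mu\norm{x-x^*}$. Suppose that a procedure with at most $k$ phases meets the goal. In setting (S), the exponential in \eqref{eq:error} must be at most $20\varepsilon\le\sqrt\varepsilon$. In setting (C), take $\mu=20\varepsilon L$, so that $L/\mu=\kappa/320$. The exponential must then be at most $1/2$. As $k$ is an integer, in both settings
\begin{equation}\label{eq:phases}
k-1\ge\max\Big\{1,\ \frac{\Lambda}{1100}\sqrt{\kappa/\Gamma}\Big\}.
\end{equation}
We now simulate the given algorithm by a procedure with $Q=W+1$, in four ways.

\emph{1) Time against work.} Let $B=1$, let $A_1$ contain all agents, and let $s^2=am$. Then $\Gamma=\Gamma_a$. Process the computation steps in order. Add a step to the adaptive part of the current phase if that part then has at most $m/2$ steps and at most $am/2$ queries. Otherwise, make the step the closing batch. This choice does not use the answers of the step, and the adaptive part hides the single block. The output closes one final phase. Every other phase has more than $m/2$ steps or more than $am/2$ queries. We may thus take
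\[
k-1=\lfloor2T/m+2W/(am)\rfloor.
\]

\emph{2) Time alone.} Take the same set $A_1$ and $s=0$, so that $\Gamma=1$. Make each computation step a closing batch. Then $k-1=T$. Applying \eqref{eq:phases} to simulations 1 and 2 proves \eqref{eq:lb-time}.

\emph{3) Work.} Let $B=N$, $A_b=\{b\}$ and $s^2=m$. Then $\Gamma=\Gamma_*$. Issue the queries one at a time. Form phases of $\lfloor Nm/4\rfloor$ adaptive queries and one closing query, and let the output close the last phase. In each adaptive part, fewer than $N/2$ agents make more than $m/2$ queries, so at least $N/2$ blocks are hidden. We may take $k-1=\lfloor4W/(Nm)\rfloor$, and \eqref{eq:phases} proves \eqref{eq:lb-work}.

\emph{4) Rounds.} For $N\ge2$, let $B=2$ and $s=0$, and let $A_1,A_2$ attain $D_0$, at distance $r$. Then $\Gamma=N/|A_1|$. The losses of the remaining agents are known, so their queries can be dropped. For $t=0,\dots,\lfloor K/r\rfloor$, let window $t$ contain the computation steps performed when the number of completed rounds lies in $[tr,tr+r-1]$. An answer obtained by one of the two sets cannot influence the other set within the same window. We can therefore simulate all queries of $A_1$ in a window first, and then all queries of $A_2$. Each of these groups is an adaptive part that hides one of the two blocks. Hence $k-1\le2K/r+1$. Since $r\le D$, \eqref{eq:phases} proves \eqref{eq:lb-rounds}.\qed

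\subsection{Corollary~\ref{co:tradeoff}}
The algorithm never makes more than $NT$ queries, so we may assume $W\le NT$. If $W\ge T$, take $a=\lceil W/T\rceil\le\min\{N,2W/T\}$ in \eqref{eq:lb-time}. This gives
\[
2T\ge c_0m^{3/4}\Big(\frac T{2W}\Big)^{1/4}\sqrt\kappa\,\Lambda,
\]
and we take fourth powers. If $W<T$, then $T^3W\ge W^4$, and \eqref{eq:lb-work} gives $W\ge c_0m^{3/4}\sqrt\kappa\,\Lambda$.\qed

\section{Convergence analysis for the cohort method}

\subsection{Key bounds}
We work in setting (S), and write $\hat y$ for the minimizer of $H_S$.

\begin{lemma}\label{lem:epoch}
Fix $S$, $c$ and $p$. An epoch reduces $H_S-H_S(\hat y)$ by at least one half in expectation, and uses $\mathcal O(m)$ queries per member of $S$. After $R$ epochs from $p$, the result $y$ satisfies
\begin{equation}\label{eq:inner}
\E\norm{y-\hat y}^2\le2^{1-R}\nu\norm{p-\hat y}^2.
\end{equation}
\end{lemma}
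\begin{proof}
Write $H=H_S$ and $n_t=g_t-\nabla H(\phi_t)$. Given the past, $n_t$ has mean zero. It vanishes if $\beta\ge m$. Otherwise its second moment is at most $\delta^2L^2\norm{\phi_t-z_0}^2/(a\beta)$.

By $2L$-smoothness and Young's inequality, for every $u$,
\begin{align*}
H(z_{t+1})\le{}&H(\phi_t)+\ip{g_t}{z_{t+1}-\phi_t}\\
&+2L\norm{z_{t+1}-\phi_t}^2+\norm{n_t}^2/(4L)\\
={}&H(\phi_t)+\ip{g_t}{u-\phi_t}+\norm{n_t}^2/(4L)\\
&+2L\big(\norm{\phi_t-u}^2-\norm{z_{t+1}-u}^2\big).
\end{align*}
Take $u=(1-\alpha')z_t+\alpha'\hat y$. By \eqref{eq:epoch}, $\phi_t-u=\alpha'(z_t'-\hat y)$ and $z_{t+1}-u=\alpha'(z_{t+1}'-\hat y)$. Moreover $2L\alpha'^2=\lambda/2$. Define
\[
\epsilon_t=\E H(z_t)-H(\hat y),\qquad E_t=\epsilon_t+\tfrac\lambda2\E\norm{z_t'-\hat y}^2.
\]
Taking expectations and using convexity, we obtain
\[
E_{t+1}\le E_t-\alpha'\epsilon_t+\E\norm{n_t}^2/(4L).
\]

Strong convexity gives $E_0\le2\epsilon_0$ and $\frac\lambda2\E\norm{\phi_t-\hat y}^2\le E_t$. If $E_t\le3\epsilon_0$, then $\E\norm{\phi_t-z_0}^2\le16\epsilon_0/\lambda$. The noise term is then either zero or at most $4\delta^2\nu\epsilon_0/(a\beta)\le\epsilon_0/I$. By induction, $E_t\le(2+t/I)\epsilon_0$ for $t\le I$. Summing the recursion gives $\alpha'\sum_{t<I}\epsilon_t\le3\epsilon_0$. Since $\alpha'I\ge6$, the returned mean has expected error at most $\epsilon_0/2$.

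Inequality \eqref{eq:inner} now follows from
\[
\tfrac\lambda2\norm{x-\hat y}^2\le H(x)-H(\hat y)\le L\norm{x-\hat y}^2.
\]

Each member of $S$ makes at most $m+2I\min\{\beta,m\}$ queries in an epoch. If $\nu=1$, this is $\mathcal O(m)$. If $\nu>1$, then \eqref{eq:nu} gives $\nu\le m^2$ and $\delta^2\nu^2\le am$. Hence $I\beta\le I+4I^2\delta^2\nu/a=\mathcal O(m)$.
\end{proof}

\begin{lemma}\label{lem:cohort}
Fix $c$ and $p$, let $S$ be uniform, and put $U=\frac1a\sum_{i\in S}\norm{\nabla\Phi_i(\hat y)}^2$. Then
\[
\E\big[F(\hat y)-F_S(\hat y)\big]\le\frac\theta{2L}\,\E U.
\]
\end{lemma}
\begin{proof}
If $a=N$, both sides vanish. Otherwise, draw $i\in S$ and $i'\notin S$ uniformly. Let $S'$ be $S$ with $i$ replaced by $i'$, and let $\hat y'$ minimize $H_{S'}$. The triples $(S,i,i')$ and $(S',i',i)$ have the same law, so
\[
\varsigma:=\E[\Phi_{i'}(\hat y)-\Phi_i(\hat y)]=\E[\Phi_i(\hat y')-\Phi_i(\hat y)].
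\]
The expectation that we must bound equals $(1-a/N)\varsigma$.

Add the strong convexity inequalities of $H_S$ and $H_{S'}$ at their minimizers. Since $H_S-H_{S'}=(\Phi_i-\Phi_{i'})/a$, this gives
\[
\lambda a\norm{\hat y-\hat y'}^2\le\Phi_i(\hat y')-\Phi_i(\hat y)+\Phi_{i'}(\hat y)-\Phi_{i'}(\hat y').
\]
Thus $\varsigma\ge0$ and $\E\norm{\hat y-\hat y'}^2\le2\varsigma/(\lambda a)$. Smoothness of $\Phi_i$ and the Cauchy--Schwarz inequality then give
\[
\varsigma\le\sqrt{\frac{2\varsigma\,\E U}{\lambda a}}+\frac{L\varsigma}{\lambda a}.
\]
As $L/(\lambda a)=\nu/a\le1/12$, we conclude that $\varsigma\le3\E U/(\lambda a)=\theta\,\E U/(2L)$.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $e(x)=F(x)-F^*$. The output $y$ of Algorithm~\ref{alg:main} satisfies $\E e(y)\le e(y_0)/2$.
\end{lemma}
\begin{proof}
Condition on the past at iteration $k$, just before $S$ is drawn. Define
\begin{align*}
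u&=(1-\alpha-\theta)y_k+\theta c+\alpha x^*,\\
\Psi(x)&=e(x)+\tfrac\lambda2\norm{x-u}^2,\\
C_k&=(1-\alpha-\theta)e(y_k)+\theta e(c)+\tfrac\lambda2\norm{p-u}^2.
\end{align*}
The three weights in $u$ are nonnegative. Also, $p-u=\alpha(v_k-x^*)$ and $y_{k+1}-u=\alpha(v_{k+1}-x^*)$.

\emph{Exact step.} Since $\nabla F_S(\hat y)=\lambda(p-\hat y)$, convexity gives, for all $x$,
\[
F_S(\hat y)\le F_S(x)+\lambda\ip{p-\hat y}{\hat y-x}.
\]
For $x=c$ we may subtract $U/(2L)$ from the right side. Indeed, $\nabla\Phi_i(c)=0$, so convexity and $L$-smoothness of $\Phi_i$ imply \cite[Theorem~2.1.5]{nesterov}
\[
\Phi_i(c)\ge\Phi_i(\hat y)+\ip{\nabla\Phi_i(\hat y)}{c-\hat y}+\frac{\norm{\nabla\Phi_i(\hat y)}^2}{2L}.
\]
Combine the inequalities for $x=y_k,c,x^*$ with the weights that define $u$. At these three points, $\E F_S(x)=F(x)$. Furthermore,
\[
2\ip{p-\hat y}{\hat y-u}\le\norm{p-u}^2-\norm{\hat y-u}^2.
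\]
By Lemma~\ref{lem:cohort}, the term $-\theta\,\E U/(2L)$ pays for replacing $F_S(\hat y)$ by $F(\hat y)$. We obtain $\E\Psi(\hat y)\le C_k$.

\emph{Inexact step.} The function $\Psi$ is nonnegative and $2L$-smooth. Hence $\norm{\nabla\Psi}^2\le4L\Psi$, and $\sqrt\Psi$ is $\sqrt L$-Lipschitz. The triangle inequality through $u$ gives $(\E\norm{p-\hat y}^2)^{1/2}\le2\sqrt{2C_k/\lambda}$. By \eqref{eq:inner} and Minkowski's inequality,
\[
\sqrt{\E\Psi(y_{k+1})}\le\big(1+4\nu2^{-R/2}\big)\sqrt{C_k}\le\Big(1+\frac1{4M}\Big)\sqrt{C_k}.
\]

\emph{Summation.} Put $\eta=(1+\frac1{4M})^2$, so that $\eta^M\le2$. Let $c_k$ be the anchor at iteration $k$. With full expectations, define
\begin{gather*}
e_k=\eta^{-k}\E e(y_k),\qquad e_k'=\eta^{-k}\E e(c_k),\\
e_k''=\eta^{-k}\tfrac{\lambda\alpha^2}2\E\norm{v_k-x^*}^2.
\end{gather*}
We have shown that
\[
e_{k+1}+e_{k+1}''\le e_k+e_k''-(\alpha+\theta)e_k+\theta e_k'.
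\]
Suppose $\theta>0$. Each anchor after the first is the mean of the preceding $P$ iterates and is used at most $P$ times. By convexity, $\sum_{k<M}e_k'\le Pe_0+\sum_{k<M}e_k$, and moreover $\theta P\le3/2$. If $\theta=0$, the anchor terms are absent. Finally, $\lambda\alpha^2=\mu/4$ gives $e_0''\le e_0/4$. Summing over $k<M$ therefore yields $\alpha\sum_{k<M}e_k\le3e_0$. By convexity,
\[
\E e(y)\le\frac{\eta^M}M\sum_{k<M}e_k\le\frac{6e_0}{\alpha M}\le\frac{e_0}2.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{th:upper}}
In setting (S), Lemma~\ref{lem:stage} shows that $\lceil\log_2(1/\varepsilon)\rceil$ stages meet the goal. A stage contains $MR$ epochs, where $M=\mathcal O(\sqrt{\kappa/\nu})$ and $R=\mathcal O(\log\kappa)$. By Lemma~\ref{lem:epoch}, they take time $\mathcal O(T_a\log\kappa)$ and work $\mathcal O(aT_a\log\kappa)$.

A stage also has at most $1+\theta M$ anchors, each costing time $m$ and work $Nm$. Admissibility gives $\theta N\le a/2$. The anchors therefore take time $\mathcal O(T_a)$ and work $\mathcal O(Nm+aT_a)$. The number of network sums in a stage is $\mathcal O(MRI)=\mathcal O(\sqrt\kappa\log\kappa)$, and each takes at most $2D$ rounds. This proves the theorem in setting (S).

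In setting (C), put $\mu=\varepsilon L/8$, and let $x_\mu$ minimize $F+\frac\mu2\norm\cdot^2$. The regularized problem satisfies the assumptions with constants $2L$, $\delta$ and $\Delta$, and $2L/\mu=\kappa$. From $\frac\mu2\norm{x_\mu}^2\le\Delta$ we get
\[
\norm{\nabla F(x_\mu)}^2=\mu^2\norm{x_\mu}^2\le\varepsilon L\Delta/4.
\]
Accuracy $\varepsilon^2/64$ gives $\E\norm{\hat x-x_\mu}^2\le\varepsilon\Delta/(4L)$. Hence
\[
\E\norm{\nabla F(\hat x)}^2\le2\norm{\nabla F(x_\mu)}^2+2L^2\E\norm{\hat x-x_\mu}^2\le\varepsilon L\Delta,
\]
which completes the proof.\qed

\subsection{Corollary~\ref{co:frontier}}
Assume again $W\le NT$. By \eqref{eq:nu},
\[
T_a=\max\big\{m,\ \sqrt\kappa,\ m\sqrt{\kappa/\Gamma_a}\big\}.
\]
So $T_a$ is nonincreasing and $aT_a$ is increasing in $a$. Also, \eqref{eq:lb-time} gives $T+W/a\ge c_0T_a$ for all $a$, and in particular $T\ge c_0T_N/2$. Let $a$ be the least admissible size with $T\ge c_0T_a/2$. Since $W\ge c_0Nm$, it remains to show that $aT_a=\mathcal O(W)$.

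If $a>a_*$, then $T<c_0T_{a-1}/2$. Therefore
\[
W\ge c_0(a-1)T_{a-1}/2\ge c_0aT_a/4.
\]

If $a=a_*$, then either $a=1$ or $a-1$ is not admissible. In both cases $a^2\le48N\nu_a$, so $aT_a\le7m\sqrt{N\kappa}$. When $\Gamma_*=N$, this is $\mathcal O(W)$ by \eqref{eq:lb-work}. When $\Gamma_*>N$, we have $N<m$ and $\Gamma_N=\Gamma_*\le m$. Thus $\nu_N=\min\{\Gamma_*,\kappa\}$, and
\[
aT_a\le NT_N\le Nm\big(1+\sqrt{\kappa/\Gamma_*}\big)=\mathcal O(W)
\]
by \eqref{eq:lb-work} again.\qed

\end{document}
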